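# Metric Anomaly Detection on Gaussian Data: Lifetime False Alarms and a 4/3 Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximity classifier raises an alarm at every point farther than $\gamma$ from all the normal points seen so far. We ask how many false alarms it raises if it is run forever. For Gaussian data in any separable Banach space, the answer is governed by the probability $p(\gamma)$ that two normal points lie within distance $\gamma$: the expected total is between $p(4\gamma/\pi)^{-2}$ and $p(\gamma)^{-2}$. We also find the exact exponents of the worst-case learning curve, which has a threshold at $p(\gamma)^{-4/3}$ training points. The dimension, the covariance and the norm enter these bounds only through $p$.

The same analysis improves the Dereich–Lifshits bound for randomly centered Gaussian balls from $2\varphi(\gamma/2)$ to $\frac43\varphi(\gamma/\sqrt2)$, where $\varphi$ is the small ball function. The new bound holds at every radius, and the constant $4/3$ in it is optimal.

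## 1 Introduction

In the anomaly detection model of Kontorovich, Hendler and Menahem [9], the learner sees only normal points. It pays one unit for every false alarm, and a single large penalty if it ever misses an anomaly. When anomalies are more than $\gamma$ away from all normal points, the *proximity classifier* avoids the penalty by accepting only points within $\gamma$ of its sample.

The penalty is paid at most once in the life of the system, so it is natural to weigh it against the number of false alarms over that whole life. We study this number when every normal point joins the sample after it has been classified. In the bounded doubling spaces of [9] it is at most a packing number, because any two alarms are more than $\gamma$ apart. For unbounded data it need not be finite.

As an example, take a sensor whose normal daily record is a Brownian path, and whose faults appear as jumps of size at least $3\gamma$. In the supremum norm the separation assumption holds. However, the normal set has infinite diameter and infinite doubling dimension, so the bounds of [9] say nothing. Do the false alarms ever stop, and how many are there?

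We answer this for all Gaussian distributions and all norms. Let $p=p(\gamma)$ be the probability that two independent normal points are within $\gamma$ of each other.

- The expected lifetime number of false alarms is $p^{-2}$, up to a change of radius by a factor of at most $4/\pi$ (Theorem 3).
- After $p^{-\beta}$ training points, the worst-case false alarm rate tends to $1$ if $\beta<4/3$. It is $p^{(\sqrt{3\beta}-2)^2+o(1)}$ if $4/3\le\beta\le3$, and $p^{\beta-2+o(1)}$ if $\beta\ge3$ (Theorem 4).
- The expected value of $-\ln P(B_\gamma(X))$ is between $\ln(1/p)$ and $\frac43\ln(1/p)$ (Theorem 5).

**Related work** The false alarm rate of the proximity classifier is the missing mass in a metric space. It is bounded through covering numbers in [2, 9], and estimated from the sample in [5, 11]. Goodman [8] described the limiting shape of large Gaussian samples in Banach spaces. We know of no earlier estimate of the lifetime count for such samples.

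The closest probabilistic work is by Dereich [6] and Dereich and Lifshits [7], who studied Gaussian balls with random centers for use in quantization. Under a regularity assumption, Corollary 4.4 of [7] places $-\mathbf E\ln P(B_\gamma(X))$ asymptotically between $\varphi(\gamma/\sqrt2)$ and $2\varphi(\gamma/2)$. These are the best bounds for general norms that we know. For estimates of $\varphi$ itself, see [10, 13].

Our tools come from convex geometry. Once the lifetime count is written as an integral, its upper bound $p^{-2}$ is a special case of the reverse hypercontractivity theorem of Nakamura and Tsuji for even functions [14, Theorem 1.5]. Their exponents are optimal in that class, and would give the sample size $p^{-2}$. To reach $p^{-4/3}$ we use the convexity of balls, through the Gaussian saturation method of [15] (see also [12]).

Our lower bound on the lifetime count adapts Nazarov's Bergman kernel proof of the Bourgain–Milman inequality [16], in the form due to Błocki and Zwonek [3, 4]. The additional step is to carry a Gaussian weight through that argument without loss. This turns a factor exponential in the dimension into a fixed change of radius.

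**Definitions and notation** The normal points form a separable metric space $(\mathcal X_+,d)$ with a Borel probability measure $P$. The points $X,X',X_1,X_2,\dots$ are independent draws from $P$. For $\gamma>0$, let $B_\gamma(x)$ be the closed ball about $x$, and put
$$m_\gamma(x)=P(B_\gamma(x)),\qquad p(\gamma)=\mathbf E\,m_\gamma(X)=\Pr(d(X,X')\le\gamma).$$
Separability implies $m_\gamma(X)>0$ almost surely.

We say that $P$ is *Gaussian* if $\mathcal X_+$ is a real separable Banach space and every continuous linear functional of $X$ is normally distributed. Since translations preserve distances, we always take $P$ centered. We exclude the trivial case of a point mass. The *small ball function* is $\varphi(\gamma)=-\ln\Pr(\|X\|\le\gamma)$, so that
$$\ln(1/p(\gamma))=\varphi(\gamma/\sqrt2).$$
Finally, $Z$ is a standard Gaussian vector in $\mathbb R^k$, $|\cdot|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function.

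**Paper outline** Section 2 contains the results and their proofs. Section 3 works out examples, and Section 4 lists what remains open.

## 2 Theoretical results

### 2.1 Preliminaries

The proximity classifier $f_{n,\gamma}$ rejects $x$ when $d(x,X_i)>\gamma$ for all $i\le n$. In particular, $f_{0,\gamma}$ rejects everything. The false alarm rate $\mathrm{FA}(f_{n,\gamma})$ is the $P$-measure of the rejected set, so
$$\mathbf E[\mathrm{FA}(f_{n,\gamma})]=\mathbf E\,(1-m_\gamma(X))^n. \tag{1}$$
The *lifetime count* $N_\gamma$ is the number of $n\ge0$ for which $f_{n,\gamma}$ rejects $X_{n+1}$. Summing (1) gives
$$T(\gamma):=\mathbf E N_\gamma=\mathbf E\,[1/m_\gamma(X)], \tag{2}$$
a continuous analogue of the Caro–Wei sum in graph theory [1]. This mean also controls the tail of $N_\gamma$.

**Proposition 1.** *If $T(\gamma)<\infty$, then $\Pr(N_\gamma\ge j\lceil eT(\gamma)\rceil)\le e^{-j}$ for all integers $j\ge1$. If $T(\gamma)=\infty$, then $N_\gamma=\infty$ almost surely.*

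*Proof.* Just after the $a$-th alarm, start a second classifier with an empty sample. It sees a fresh iid sequence, and it raises an alarm whenever the first classifier does. Hence
$$\Pr(N_\gamma\ge a+b)\le\Pr(N_\gamma\ge a)\Pr(N_\gamma\ge b).$$
Markov's inequality now gives the first claim. If $\Pr(N_\gamma<\infty)>0$, then $\Pr(N_\gamma\ge a)<1$ for some $a$. The tail is then geometric, so $T(\gamma)<\infty$. □

In general $p(\gamma)$ gives no upper bound on $T(\gamma)$. Put mass $1/2$ on one point and spread the rest over infinitely many well-separated points. Then $p(\gamma)\ge1/4$, while $T(\gamma)=\infty$.

From now on $P$ is Gaussian. By a *polytope* we mean a set
$$K=\{x\in\mathbb R^k:\ |\langle v_i,x\rangle|\le1\text{ for all }i\},$$
where the finitely many vectors $v_i$ span $\mathbb R^k$. We write $m_K(x)=\Pr(Z\in x+K)$.

**Lemma 1.** *Given $P$ and $\gamma$, there are polytopes $K_j$, of varying dimension, such that for all $s,c>0$,*
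$$\mathbf E\,m_{K_j}(Z)^{-s}\to\mathbf E\,m_\gamma(X)^{-s},\qquad \mathbf E\ln m_{K_j}(Z)\to\mathbf E\ln m_\gamma(X),$$
*and $\Pr(Z\in cK_j)\to\Pr(\|X\|\le c\gamma)$.*

*Proof.* Choose continuous linear functionals $\xi_i$ with $\|x\|=\sup_i|\xi_i(x)|$, and replace the norm by $\max_{i\le j}|\xi_i(x)|$. As $j\to\infty$, the closed balls of these seminorms decrease to those of the norm. All three quantities therefore converge monotonically to the stated limits.

For large $j$, the vector $(\xi_i(X)/\gamma)_{i\le j}$ is not almost surely zero, and so has the law of $AZ$ for an injective matrix $A$. Let $K_j$ be the polytope defined by the rows of $A$. □

### 2.2 Negative moments of the ball mass

For $0<s\le1$ and $\lambda\ge0$, put
$$\psi_s(\lambda)=\ln(1+\lambda)-\frac1s\ln\Big(1-\frac{s\lambda}{1+\lambda}\Big).$$
The next lemma reduces our problem to an inequality in one variable. Its proof is the doubling and central limit argument used by Nakamura and Tsuji [15], which goes back to an idea of K. Ball. We give it in full for the functional that we need.

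**Lemma 2.** *Let $0<s\le1$ and $a,\tau>0$ satisfy*
$$\psi_s(\lambda)\le a^{-1}\ln(1+a\tau\lambda)\quad\text{for all }\lambda\ge0. \tag{3}$$
*Then every polytope $K$ satisfies $\mathbf E\,m_K(Z)^{-s}\le\Pr(\sqrt\tau Z\in K)^{-s/a}$.*

*Proof.* For positive functions $g$ and $h$, define
$$Hg(x)=\mathbf E\,g(x+Z),\qquad \|h\|_{-s}=\big(\mathbf E\,h(Z)^{-s}\big)^{-1/s},\qquad [g]=\big(\mathbf E\,g(\sqrt\tau Z)^a\big)^{1/a}.$$
Put $J(g)=\|Hg\|_{-s}/[g]$. Multiplying $g$ by a positive constant does not change $J(g)$. We shall use the formula
$$H\Big(e^{-\frac12\sum_i\lambda_ix_i^2}\Big)(x)=\prod_i(1+\lambda_i)^{-1/2}\exp\Big(-\frac{\lambda_ix_i^2}{2(1+\lambda_i)}\Big),\qquad\lambda_i\ge0. \tag{4}$$

*Existence of a minimizer.* Fix $\Lambda>0$. Let $\mathcal F$ consist of the functions $g=e^{-V}$ such that $V$ is even, $V(0)=0$, and both $V$ and $\Lambda|x|^2/2-V$ are convex. These conditions imply $0\le V\le\Lambda|x|^2/2$. Together with convexity, this makes $\mathcal F$ compact under locally uniform convergence.

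By (4), the functions $(Hg)^{-s}$ with $g\in\mathcal F$ are bounded by a fixed multiple of $\exp(s\Lambda|x|^2/(2+2\Lambda))$. This bound is integrable against the law of $Z$. So $J$ is positive and continuous on $\mathcal F$, and attains a minimum $J_*>0$.

*Doubling.* Let $g$ be a minimizer, and put
$$G(u,v)=g\Big(\frac{u+v}{\sqrt2}\Big)\,g\Big(\frac{u-v}{\sqrt2}\Big),\qquad \tilde g(u)=[G(u,\cdot)].$$
The function $G$ is even in each variable separately and is log-concave. Also, $G(u,v)e^{\Lambda(|u|^2+|v|^2)/2}$ is log-convex. Hence each $G(u,\cdot)$ is a multiple of a member of $\mathcal F$.

The same is true of $\tilde g$. Indeed, it is even, it is log-concave by Prékopa's theorem, and $\tilde g(u)e^{\Lambda|u|^2/2}$ is log-convex by Hölder's inequality.

Rotation invariance in $\mathbb R^{2k}$ gives $[\tilde g]=[g]^2$ and $\|HG\|_{-s}=\|Hg\|_{-s}^2$. Minkowski's integral inequality is reversed for negative exponents, so for each $x$,
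$$\|(HG)(x,\cdot)\|_{-s}\ \ge\ \mathbf E\,\big\|H\big(G(x+Z,\cdot)\big)\big\|_{-s}\ \ge\ J_*\,\mathbf E\,\tilde g(x+Z)=J_*\,H\tilde g(x).$$
Apply $\|\cdot\|_{-s}$ in $x$ and divide by $[g]^2$. This gives $J_*^2\ge J_*J(\tilde g)$. Thus $\tilde g/\tilde g(0)$ is again a minimizer.

*A Gaussian minimizer.* Let $q_g$ be the probability density proportional to $g(x)^ae^{-|x|^2/(2\tau)}$. If $W$ and $W'$ are independent with density $q_g$, then $(W+W')/\sqrt2$ has density $q_{\tilde g}$. Iterating gives minimizers $g_j$ whose densities $q_{g_j}$ converge weakly to a centered Gaussian, by the central limit theorem.

A subsequence of $(g_j)$ converges to a minimizer $g_\infty\in\mathcal F$. Along it, $q_{g_j}\to q_{g_\infty}$ in $L^1$ by dominated convergence. So $q_{g_\infty}$ is Gaussian, and in suitable orthonormal coordinates $g_\infty(x)=\exp(-\frac12\sum_i\lambda_ix_i^2)$. Log-concavity gives $\lambda_i\ge0$. By (4) and (3),
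$$2\ln J_*=\sum_i\Big(a^{-1}\ln(1+a\tau\lambda_i)-\psi_s(\lambda_i)\Big)\ge0.$$

*Passing to $K$.* The function $g_\Lambda=\exp(-\Lambda\operatorname{dist}(\cdot,K)^2/2)$ belongs to $\mathcal F$. This holds because $K$ is symmetric and convex, and
$$|x|^2-\operatorname{dist}(x,K)^2=\sup_{y\in K}\big(2\langle x,y\rangle-|y|^2\big)$$
is convex. Therefore $\mathbf E\,(Hg_\Lambda(Z))^{-s}\le[g_\Lambda]^{-s}$. As $\Lambda\to\infty$, we have $g_\Lambda\downarrow\mathbb 1_K$ and $Hg_\Lambda\downarrow m_K$. Monotone convergence completes the proof. □

**Theorem 1.** *For every Gaussian $P$, every $\gamma>0$ and every $0<s\le1$,*
$$\mathbf E\,m_\gamma(X)^{-s}\le p(\gamma)^{-4s/(3-s)}. \tag{5}$$

*Proof.* By Lemmas 1 and 2, it suffices to verify (3) with $\tau=2$ and $a=(3-s)/4$. Both sides of (3) vanish at $\lambda=0$. With $b=1-s$, their derivatives are, respectively,
$$\frac{2+b\lambda}{(1+\lambda)(1+b\lambda)}\qquad\text{and}\qquad\frac{2}{1+(1+b/2)\lambda}.$$
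The first is at most the second, since
$$2(1+\lambda)(1+b\lambda)-(2+b\lambda)\big(1+(1+b/2)\lambda\big)=b(1-b/2)\lambda^2\ge0.\qquad\square$$

*Remark 1.* The case $s=1$ is contained in [14, Theorem 1.5], with exponents $1/2$ and $-1$. For $s<1$ that theorem gives $p(\gamma)^{-2s}$. We show in Section 2.4 that the exponent in (5) is optimal for every $s$.

### 2.3 Lifetime false alarms

The lower bound on $T(\gamma)$ uses a result from several complex variables. For a domain $D\subset\mathbb C^N$ containing the origin, the Bergman kernel at the origin is
$$\mathcal B_D=\sup\Big\{|F(0)|^2:\ F\text{ holomorphic on }D,\ \int_D|F|^2\le1\Big\}.$$
Call a function $u$ *admissible* if it is negative and plurisubharmonic on $D$, and $u(\omega)\le\ln|\omega|+O(1)$ near $0$. Let $\mathcal G_D$ be the supremum of the admissible functions. The Azukawa indicatrix is
$$A_D=\Big\{\omega\in\mathbb C^N:\ \limsup_{\zeta\to0}\big(\mathcal G_D(\zeta\omega)-\ln|\zeta|\big)<0\Big\}.$$

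**Theorem 2 ([4, Theorem 2]).** *If $D$ is pseudoconvex, then $\mathcal B_D\ge1/\operatorname{vol}(A_D)$.*

**Theorem 3.** *For every Gaussian $P$ and every $\gamma>0$,*
$$p(4\gamma/\pi)^{-2}\ \le\ T(\gamma)\ \le\ p(\gamma)^{-2}.$$

*Proof.* The upper bound follows from (2) and (5) with $s=1$. For the lower bound, by Lemma 1 it suffices to prove, for a polytope $K\subset\mathbb R^k$, that
$$T_K:=\mathbf E\,[1/m_K(Z)]\ \ge\ \Pr\big(\sqrt2Z\in\tfrac4\pi K\big)^{-2}. \tag{6}$$
Put $M(x)=\int_Ke^{-\langle x,y\rangle-|y|^2/2}\,dy$. Then $m_K$ equals $M$ times the density of $Z$, so
$$T_K=\int_{\mathbb R^k}\frac{dx}{M(x)}.$$
Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^k$, and consider
$$D=\big\{(z,w)\in\mathbb C^k\times\mathbb C:\ \operatorname{Im}z\in\operatorname{int}K,\ \ |w|^2e^{|z|^2/4}<1\big\}.$$
This open set is star-shaped about the origin. It is pseudoconvex, being the intersection of a convex domain with a sublevel set of a continuous plurisubharmonic function. We bound $\mathcal B_D$ and $\operatorname{vol}(A_D)$ from above.

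*The Bergman kernel.* Let $F$ be holomorphic and square integrable on $D$. Put $h(z)=F(z,0)e^{-\langle z,z\rangle/8}$ and write $z=x+iy$. The submean value inequality in $w$ gives
$$\int_D|F|^2\ \ge\ \pi\int_K\!\int_{\mathbb R^k}|F(z,0)|^2e^{-|z|^2/4}\,dx\,dy=\pi\int_K\!\int_{\mathbb R^k}|h(z)|^2e^{-|y|^2/2}\,dx\,dy.$$
Since $K$ is bounded, $h$ is square integrable on the tube $\mathbb R^k+i\operatorname{int}K$. The Paley–Wiener theorem for tubes, used in the same way in [16], provides a function $\hat h$ with
$$h(z)=\int\hat h(\xi)e^{i\langle\xi,z\rangle}d\xi,\qquad \int|h(x+iy)|^2dx=(2\pi)^k\int|\hat h(\xi)|^2e^{-2\langle\xi,y\rangle}d\xi$$
for all $y\in\operatorname{int}K$. Hence
$$\int_D|F|^2\ge\pi(2\pi)^k\int|\hat h(\xi)|^2M(2\xi)\,d\xi.$$
By the Cauchy–Schwarz inequality,
$$|F(0)|^2=\Big|\int\hat h\Big|^2\le\int|\hat h(\xi)|^2M(2\xi)\,d\xi\int\frac{d\xi}{M(2\xi)}.$$
The last integral equals $2^{-k}T_K$. Therefore
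$$\mathcal B_D\le\frac{T_K}{\pi(4\pi)^k}. \tag{7}$$

*The indicatrix.* Let $(z_0,w_0)\in A_D$ with $z_0\ne0$. We test it against two families of admissible functions.

First, $|\tanh\zeta|<1$ whenever $|\operatorname{Im}\zeta|<\pi/4$. So $\ln|\tanh(\frac\pi4\langle v_i,z\rangle)|$ is admissible for each nonzero $v_i$. Since $\tanh\zeta\sim\zeta$ at the origin, we obtain $|\langle v_i,z_0\rangle|<4/\pi$ for all $i$. Thus both $\operatorname{Re}z_0$ and $\operatorname{Im}z_0$ lie in $\frac4\pi K$.

Second, for $c>0$ let
$$u_c(z,w)=\frac1{1+c}\Big(\ln|w|+\frac c2\ln\frac{e|z|^2}{4c}\Big).$$
This function is plurisubharmonic, and $u_c(\zeta\omega)=u_c(\omega)+\ln|\zeta|$. It is negative on $D$, because $(et/c)^c\le e^t$ for $t=|z|^2/4$. So it is admissible, and $u_c(z_0,w_0)<0$. Choosing $c=|z_0|^2/4$ gives $|w_0|^2<e^{-|z_0|^2/4}$.

The set $\{z=0\}$ is null, so integrating first in $w$ yields
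$$\operatorname{vol}(A_D)\le\pi\Big(\int_{\frac4\pi K}e^{-|x|^2/4}dx\Big)^2=\pi(4\pi)^k\Pr\big(\sqrt2Z\in\tfrac4\pi K\big)^2. \tag{8}$$
Multiply (7) and (8). The factors $\pi(4\pi)^k$ cancel, and Theorem 2 gives (6). □

Proposition 1 turns the upper bound into a guarantee for a single run.

**Corollary 1.** *On Gaussian data the false alarms almost surely stop. For $0<\delta<1$, with probability at least $1-\delta$ their total is less than $\lceil e\,p(\gamma)^{-2}\rceil\lceil\ln(1/\delta)\rceil$.*

### 2.4 The learning curve

By (1), the expected false alarm rate is at least $1-np(\gamma)$. So order $1/p(\gamma)$ training points are always necessary. We now determine how many are needed in the worst case.

For $0<p<1$ and $\beta>0$, put $n=\lceil p^{-\beta}\rceil$. Let $\mathrm{FA}^*(p,\beta)$ be the supremum of $\mathbf E[\mathrm{FA}(f_{n,\gamma})]$ over all separable Banach spaces, all Gaussian $P$, and all $\gamma$ with $p(\gamma)=p$. Define
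$$\kappa(\beta)=\begin{cases}0,&\beta\le4/3,\\ (\sqrt{3\beta}-2)^2,&4/3\le\beta\le3,\\ \beta-2,&\beta\ge3.\end{cases}$$

**Theorem 4.** *For all $p$ and $\beta$ we have $\mathrm{FA}^*(p,\beta)\le p^{\kappa(\beta)}$. For fixed $\beta$, as $p\to0$,*
$$\mathrm{FA}^*(p,\beta)=p^{\kappa(\beta)+o(1)}.$$
*Moreover, $\mathrm{FA}^*(p,\beta)\to1$ if $\beta<4/3$.*

*Proof.* For $0\le s\le1$ and $0<m\le1$, we have $(1-m)^n\le e^{-nm}\le(nm)^{-s}$. So (1) and (5) give
$$\mathrm{FA}^*(p,\beta)\le p^{\,s\beta-4s/(3-s)}. \tag{9}$$
In the three ranges of $\beta$, take $s=0$, $s=3-\sqrt{12/\beta}$ and $s=1$, respectively. This proves the upper bound.

For the lower bounds, let $P$ be the standard Gaussian on Euclidean $\mathbb R^k$. Then $m_\gamma$ is radial and log-concave, and hence nonincreasing in $|x|$. By (1), for every point $x$,
$$\mathbf E[\mathrm{FA}(f_{n,\gamma})]\ge\Pr(|Z|\ge|x|)\,\big(1-n\,m_\gamma(x)\big). \tag{10}$$

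*The case $\beta\le3$.* Fix $p=\Phi(-t)$ and $u\in\mathbb R$. Let $k\to\infty$, choosing $\gamma$ so that $p(\gamma)=p$. Since $|X-X'|^2$ has the law of $2|Z|^2$, the central limit theorem gives $\gamma^2=2k-(t+o(1))\sqrt{8k}$.

Take $x$ on the first coordinate axis, with $|x|^2=k+u\sqrt{2k}$. Then $\Pr(|Z|\ge|x|)\to\Phi(-u)$. From
$$|x-Z|^2=|x|^2-2x_1Z_1+Z_1^2+\sum_{i\ge2}Z_i^2$$
we see that $(|x-Z|^2-2k)/\sqrt{8k}$ is asymptotically normal, with mean $u/2$ and variance $\frac12+\frac14$. Thus $m_\gamma(x)\to\Phi(-(2t+u)/\sqrt3)$.

Now fix $\beta'>\beta$ and take $u=(\sqrt{3\beta'}-2)t$. By (10),
$$\mathrm{FA}^*(p,\beta)\ge\Phi\big(-(\sqrt{3\beta'}-2)t\big)\,\Big(1-n\,\Phi\big(-\sqrt{\beta'}\,t\big)\Big).$$
As $p\to0$, we have $\Phi(-ct)=p^{c^2+o(1)}$ for each $c>0$. So the second factor tends to $1$. If $\beta<4/3$, choose $\beta'<4/3$, and the first factor also tends to $1$. Otherwise the first factor is $p^{(\sqrt{3\beta'}-2)^2+o(1)}$, and we let $\beta'\downarrow\beta$.

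*The case $\beta>3$.* Let $I(v)=\frac12(v-1-\ln v)$ be the Cramér rate function of $|Z|^2/k$. The ratio $I(v)/I(1/v)$ tends to $1$ as $v\downarrow1$, and to infinity as $v\to\infty$. So there is a $v>1$ with
$$I(v)=(\beta-2)\,I(1/v).$$
Take $k=\lceil\ln(1/p)/I(1/v)\rceil$, and choose $\gamma$ with $p(\gamma)=p$. As $p\to0$, Cramér's theorem gives $\gamma^2/(2k)\to1/v$. Also, $(\ln n)/k\to\beta I(1/v)$.

Fix $v'>v$, take $|x|^2=kv'$, and put $\lambda=v-1$. By (4),
$$m_\gamma(x)\le e^{\lambda\gamma^2/2}\,\mathbf E\,e^{-\lambda|x-Z|^2/2}=v^{-k/2}\exp\Big(\frac{\lambda\gamma^2}2-\frac{\lambda kv'}{2v}\Big).$$
Since $\frac12\ln v+\frac\lambda2-\frac\lambda v=I(v)+2I(1/v)=\beta I(1/v)$, it follows that
$$\frac1k\ln\big(n\,m_\gamma(x)\big)\le-\frac{\lambda(v'-v)}{2v}+o(1).$$
Hence $n\,m_\gamma(x)\to0$. By (10) and Cramér's theorem,
$$\mathrm{FA}^*(p,\beta)\ge e^{-k(I(v')+o(1))}=p^{I(v')/I(1/v)+o(1)}.$$
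Letting $v'\downarrow v$ gives the exponent $\beta-2$. □

**Corollary 2.** *For no $s\in(0,1]$ can $4s/(3-s)$ be replaced by a smaller number in (5).*

*Proof.* Otherwise (9) would improve at $\beta=12/(3-s)^2$, contradicting Theorem 4. □

### 2.5 Randomly centered small balls

Following [7], put $\ell_\gamma=-\ln m_\gamma(X)$.

**Theorem 5.** *For every Gaussian $P$ and every $\gamma>0$,*
$$\varphi\Big(\frac\gamma{\sqrt2}\Big)\ \le\ \mathbf E\,\ell_\gamma\ \le\ \min\Big\{\frac43\,\varphi\Big(\frac\gamma{\sqrt2}\Big),\ \ \frac{25}{21}\,\varphi\Big(\frac{\sqrt{12}}5\gamma\Big),\ \ \varphi\Big(\frac\gamma{\sqrt e}\Big)\Big\}.$$
*The statement becomes false if $4/3$ is replaced by a smaller constant.*

*Proof.* The lower bound is Jensen's inequality, as observed in [7]. For the upper bounds, put $u=\lambda/(1+\lambda)$ and $\psi_0(\lambda)=\ln(1+\lambda)+u$. We first check that
$$\psi_0(\lambda)\le a^{-1}\ln(1+a\tau\lambda)\qquad\text{for }(a,\tau)=\big(\tfrac34,2\big),\ \big(\tfrac{21}{25},\tfrac{25}{12}\big),\ (1,e).$$
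For the first two pairs, compare derivatives. It suffices that $\tau(1+\lambda)^2-(2+\lambda)(1+a\tau\lambda)$ be nonnegative, and this expression equals $\lambda^2/2$ and $(1-2\lambda)^2/12$, respectively. For the third pair, convexity of the exponential gives
$$(1+\lambda)e^u\le(1+\lambda)(1-u+eu)=1+e\lambda.$$

For $0<s<1$, the inequality $-\ln(1-su)\le su/(1-s)$ shows that $\psi_s\le\psi_0/(1-s)$. So (3) holds for the pair $(a(1-s),\,\tau/(1-s))$. By Jensen's inequality and Lemma 2, every polytope $K$ satisfies
$$-\mathbf E\ln m_K(Z)\le\frac1s\ln\mathbf E\,m_K(Z)^{-s}\le-\frac{1}{a(1-s)}\ln\Pr\Big(\sqrt{\tfrac{\tau}{1-s}}\,Z\in K\Big).$$
Let $s\to0$ and then apply Lemma 1. This gives $\mathbf E\,\ell_\gamma\le a^{-1}\varphi(\gamma/\sqrt\tau)$, as required.

Finally, let $\beta<4/3$. Theorem 4 provides examples with $p\to0$ and $\mathbf E(1-m_\gamma(X))^n\to1$, where $n=\lceil p^{-\beta}\rceil$. In these examples $m_\gamma(X)\le1/n$ with probability tending to $1$. Since $\ell_\gamma\ge0$, we obtain $\mathbf E\,\ell_\gamma\ge(\beta-o(1))\,\varphi(\gamma/\sqrt2)$. □

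For Brownian motion in $\mathbb R^k$ under the supremum norm, $\gamma^2\varphi(\gamma)$ tends to a constant $c_0$ as $\gamma\to0$. Dereich and Lifshits [7, Theorem 6.1 and Remark 6.2] showed that $\gamma^2\ell_\gamma$ tends almost surely to a constant $c_1$ between $2c_0$ and $8c_0$. Fatou's lemma and the middle bound of Theorem 5 narrow this range.

**Corollary 3.** *In every dimension, $2c_0\le c_1\le\frac{625}{252}\,c_0<2.49\,c_0$.*

## 3 Examples

These examples are analytic. The Brownian small ball constants that we use are classical; see [10].

**Finite dimension.** For a nondegenerate Gaussian on $\mathbb R^k$ with any norm, $p(\gamma)\asymp\gamma^k$ as $\gamma\to0$. Theorem 3 gives $T(\gamma)\asymp\gamma^{-2k}$. For the uniform distribution on a cube, (2) gives $T(\gamma)\asymp\gamma^{-k}$. Over a lifetime, Gaussian tails therefore double the effective dimension.

This affects the asymmetric risk. In the spirit of the flat prior of [9], let the separation distance be uniform on $[0,1]$, and charge $C$ if the classifier's radius $r$ exceeds it. The lifetime risk is then $T(r)+Cr$. As $C\to\infty$, its minimum has order $C^{2k/(2k+1)}$ for Gaussian data and $C^{k/(k+1)}$ for uniform data.

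**Brownian motion, supremum norm.** For the sensor in the introduction, observed on $[0,1]$, we have $\varphi(\gamma)\sim\pi^2/(8\gamma^2)$. The false alarms stop almost surely, and as $\gamma\to0$,
$$\frac{\pi^4}{32}-o(1)\le\gamma^2\ln T(\gamma)\le\frac{\pi^2}2+o(1).$$

**Brownian motion, $L^2$ norm.** Here $\varphi(\gamma)\sim1/(8\gamma^2)$, and the covariance eigenvalues are $\sigma_j^2=\pi^{-2}(j-\frac12)^{-2}$. Use the bound $m_\gamma(x)\le e^{\lambda\gamma^2/2}\,\mathbf E\,e^{-\lambda\|x-X\|^2/2}$, and apply (4) in each coordinate. This gives
$$T(\gamma)\ge e^{-\lambda\gamma^2/2}\prod_{j\ge1}(1+\lambda\sigma_j^2)=e^{-\lambda\gamma^2/2}\cosh\sqrt\lambda.$$
At $\lambda=\gamma^{-4}$ the right side is at least $\frac12e^{1/(2\gamma^2)}$. On the logarithmic scale this matches the upper bound of Theorem 3, so
$$\ln T(\gamma)\sim2\ln\frac1{p(\gamma)}\sim\frac1{2\gamma^2}.$$

## 4 Discussion and future work

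On Gaussian data, the probability that two normal points are close controls both the training requirement of the proximity classifier and its lifetime cost. The corresponding exponents are $4/3$ in the worst case and $2$.

We have not determined the best constant in place of $4/\pi\approx1.273$ in Theorem 3. For the standard Gaussian on the line, as $\gamma\to0$,
$$\gamma^2T(\gamma)\to\int_0^\infty\frac{u\,du}{\sinh u}=\frac{\pi^2}4,\qquad p(\gamma)\sim\frac{\gamma}{\sqrt\pi}.$$
So the best constant is at least $2/\sqrt\pi\approx1.128$. Letting $\gamma\to0$ in fixed dimension shows that this value would imply Błocki's conjectured lower bound for the Bergman kernel of a tube domain [3].

The upper bounds on false alarms pass to any 1-Lipschitz image of a Gaussian vector in a metric space, with $p$ computed before applying the map, because such a map can only remove alarms. It would be interesting to know whether a sample size polynomial in $1/p(\gamma)$ suffices for every log-concave distribution and every norm.
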